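# Tight Bounds for Learning Linked Tree Adjoining Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Al Seesi, Rajasekaran and Ammar [1] showed that Linked Single Adjoining Tree Adjoining Grammars with tags (LSA-TAG²) can be identified from a structurally complete sample of size $n$ in time $O(n^3 2^n n!)$, using yes/no subset and equivalence queries. We reduce the time to $(n!)^{1/2+o(1)}$, using either type of query alone. We also prove that the exponent $1/2$ cannot be lowered, even with both types of query and unlimited computation. More generally, for grammars with up to $r$ adjoining nodes per tree, we determine the time and query complexity over every alphabet of two or more letters to within a factor $2^{O(n)}$. It is $(n!)^{r/(r+1)+o(1)}$. The case $r=2$ covers the TYPE5 trees used in RNA modeling, whose inference was left open in [1].

**Keywords:** Grammatical Inference, TAG, Query Complexity, Structural Completeness, RNA modeling.

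## 1. Introduction

A grammatical inference algorithm recovers a grammar from limited information about its language. We study how much work this takes for Tree Adjoining Grammars (TAGs) [10] when the information consists of positive examples and yes/no answers. Our grammars are of the kind called TAG², which Kobayashi and Yokomori [14] and Uemura *et al.* [17] used to describe RNA pseudoknots.

A classical approach starts from a sample that exercises every part of the unknown grammar, and then merges non-terminals [9]. For finite automata the resulting search space is a lattice of partitions [8]. It can have $(n!)^{1-o(1)}$ elements for a sample of size $n$.

Queries [4] can make inference much faster. Deterministic automata are learnable in polynomial time from membership queries together with a representative sample [2] or with counterexamples [3]. These methods have been carried over to tree automata [6] and to multi-dimensional trees, which represent TAG derivations [11]. They need queries on the structures that the automaton reads, and their cost depends on the size of a deterministic automaton. Other algorithms for mildly context-sensitive grammars rely on distributional or probabilistic restrictions on the target [7][12][15].

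The closest earlier work is that of Al Seesi, Rajasekaran and Ammar [1]. They defined the class LSA-TAG² and identified all of it from a structurally complete sample of linked skeletons, using subset and equivalence queries. Their time bound is $O(n^3Mn!)$, where $M=O(2^n)$ counts the grammars obtained by decomposing the sample. They asked for a better worst-case bound, and for an extension to the branching TYPE5 trees of [14]. We know of no later improvement, and of no lower bound for their problem.

In this paper we answer both questions and prove matching lower bounds. Table 1 shows the main cases. Our algorithm rests on the fact that a structurally complete sample must show every compatible *pair* of trees. This makes the sample redundant, and we use the redundancy to describe the target with half as many bits as an arbitrary partition needs. The lower bound shows, in particular, that no polynomial-time algorithm exists in this model.

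| Grammars | Alphabet | Bound in [1] | Upper and lower bound proved here |
|---|---|---|---|
| LSA-TAG² | unrestricted | $O(n^32^nn!)$ | $2^{\pm O(n)}(n/\log n)^{n/2}$ |
| LSA-TAG² | fixed | $O(n^32^nn!)$ | $2^{\pm O(n)}(\sqrt n/\log n)^n$ |
| Two adjoining nodes (covers TYPE5) | fixed | open | $2^{\pm O(n)}(n^{2/3}/\log n)^n$ |

**Table 1** Worst-Case Cost of Identification

Section 2 defines the grammars, and section 3 fixes the notation and states the theorem. Section 4 describes the algorithm. Section 5 proves that it identifies the target. Section 6 gives its running time and the lower bound, and section 7 lists some open problems.

## 2. Model Definition

A TAG² has a terminal alphabet $T$, non-terminal labels including a starting symbol $S$, a set of final labels, and finitely many initial and auxiliary trees. These are its elementary trees. The root of an initial tree is labeled $S$. All leaves are terminal, except that an auxiliary tree has one foot node, which has the same label as its root.

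Some non-terminal nodes are tagged, and we call these **slots**. An auxiliary tree with root label $X$ may be adjoined at a slot labeled $X$. It takes the place of that node, and the children of the node move to its foot. The old tag disappears, while the tags of the adjoined tree remain. The language $L(G)$ consists of the yields of those trees derived from initial trees in which every remaining slot has a final label.

**Definition:** For $r\ge1$, a Linked $r$-Adjoining grammar, or LA$_r$-TAG², is a TAG² that satisfies the following conditions.

1. An initial tree consists of a tagged root whose children are terminal leaves.
2. An auxiliary tree has at most $r$ slots. They may lie on or off the backbone, which is the path from the root to the foot.
3. Every elementary tree has at least one terminal leaf, and its terminal leaves are linked together.
4. If the only child of a node is a non-terminal node, then the node is the root or is tagged.

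A terminal leaf may carry the empty string. Such a leaf is shown and counted in an example like any other.

Every LSA-TAG² is an LA$_1$-TAG². A TYPE5 tree has one slot on the backbone and one off it [13][17], so these trees are covered by $r=2$ once superfluous unary nodes are contracted.

## 3. Preliminaries

A **derivation** is a rooted tree of **occurrences** of elementary trees. Its root is an occurrence of an initial tree. The children of an occurrence are the occurrences adjoined at its slots, and its unused slots must have final labels. The **skeleton** of a derivation is its derived tree with links, with the tags and non-terminal labels erased.

Let $G'$ be the unknown grammar. A sample $S^+$ is a finite set of its skeletons. The **size** $n$ of the sample is its total number of leaves.

As in [1], the sample is **structurally complete** if it represents every possible adjoining operation. Precisely, one derivation can be chosen for each example so that:

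- every elementary tree occurs;
- for every slot and every auxiliary tree with the matching root label, that tree is adjoined at some occurrence of that slot.

We fix such derivations for the analysis. They contain at most $n$ occurrences.

The queries SUBSET($G$) and EQUIV($G$) tell whether $L(G)\subseteq L(G')$ and whether $L(G)=L(G')$. As in [1], they return only true or false.

Logarithms are binary, and hidden constants depend only on $r$. We assume $n\ge2$ and write

$$\sigma=|T|,\qquad \ell=\log n,\qquad s=\min(\sigma,\ell),\qquad \omega=\frac1{r+1},\qquad \theta=\frac r{r+1},\qquad \Phi=\frac{n^{\theta}s^{\omega}}{\log n}.$$

**Main Theorem.** *Fix $r\ge1$, and let $\sigma\ge2$.*

*(a) Every LA$_r$-TAG² can be identified from any structurally complete sample of size $n$ in deterministic time $2^{O(n)}\Phi^n$. Equivalence queries alone suffice, and the output is then an LA$_r$-TAG² with $O(n)$ nodes. Subset queries alone also suffice, and the output is then a union of such grammars.*

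*(b) Every algorithm that solves this problem with probability at least $1/2$ needs $2^{-O(n)}\Phi^n$ queries in the worst case over samples of size at most $n$, for all large $n$. This holds even if it has unlimited computation and may ask both types of query about arbitrary languages.*

*For $r=1$, both parts also hold with LSA-TAG² in place of LA$_1$-TAG².*

We need some more terminology. If $G'$ has no auxiliary tree, its language is the set of yields of the sample. The algorithm treats this case separately, so assume that auxiliary trees exist.

Let $b_X$ be the number of auxiliary trees with root label $X$. Call $X$ **live** if $b_X>0$, and let $k$ be the number of live labels. A slot whose label is not live is **dead**. Its label must be final, so we give all dead slots one common final label. As in [1], nodes other than roots, feet and slots receive a dummy label. These changes preserve the language and membership in LSA-TAG².

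For a live label $X$, let $a_X$ be the number of slots labeled $X$ in auxiliary trees, plus one if $X=S$.

Traverse the fixed derivations in preorder, one after another. An occurrence of an auxiliary tree is **first** if that tree has not been met before, and **repeated** otherwise. List the trees with root label $X$ in the order of their first occurrences, and let $\alpha_X$ head this list.

Number the live labels by breadth-first search. The label $S$ gets number 1. Take the numbered labels in order, and scan the slots of the trees in their lists. A slot with an unnumbered live label is **primary**, and its label gets the next number. The other live slots of auxiliary trees are **secondary**. Every live label gets a number, since every tree occurs in a derivation. A tree with a primary slot is **leading**. There are at least $(k-1)/r$ leading trees.

The **weight** of an elementary tree is its number of terminal leaves plus its number of secondary slots.

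**Observation 3.1:**

(a) Exactly $a_X-1$ secondary slots have label $X$. Every auxiliary tree with root label $X$ has at least $a_X$ occurrences. Hence $\sum_X a_Xb_X\le n$.

(b) The total weight of the elementary trees is at most $n$.

Part (a) follows from the numbering and from structural completeness. For (b), one occurrence of each elementary tree accounts for its terminal leaves. There are also at least $\sum_X(a_X-1)$ repeated occurrences, and each has a leaf.

The **shape** of an elementary tree is the unlabeled tree, with marks for the foot, the empty leaves, the slots, and the kind of each slot (primary, secondary or dead). By conditions 2–4, a tree with $h$ terminal leaves has at most $3h+r+2=O(h)$ nodes. Its shape can therefore be written as a bracket expression of $O(h)$ bits.

Finally, let $1\le K\le n$ and $\kappa=\log\max(K,n/\ell)$. Then $\ell-\log\ell\le\kappa\le\ell$, and for every constant $\delta>0$,

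$$n\kappa-\delta(K-1)\ell\ \le\ n(\ell-\log\ell)+O(n).\tag{1}$$

This is immediate if $K\le n/\ell$. If $K=yn/\ell$ with $y>1$, it holds because $\log y-\delta y$ is bounded above.

## 4. The Inference Algorithm

The algorithm has a decode phase and a verify phase (Box 1). The decode phase turns short bit strings into candidate grammars. The verify phase submits the candidates to the oracle. The constant $C$ depends only on $r$ and is supplied by Lemmas 5.2 and 5.3.

> **Infer($S^+$)**
> - create one candidate with no auxiliary trees, with $S$ final, and with one initial tree for the leaf sequence of each example
> - for every bit string of length at most $n\log\Phi+Cn$
>   - decode it by code A if $\sigma\le\ell$, and by code B otherwise
>   - keep the result if it belongs to the class being learned and has at most $n$ terminal leaves
> - verify the candidates

**Box 1** The Inference Algorithm

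### 4.1 The Decode Phase

We specify each code by saying how it describes $G'$. The decoder rejects malformed strings, including those that declare more than $n$ labels or trees.

#### 4.1.1 Code A: Small Alphabets

The description has three fields.

**A1.** The number $k$, one bit per live label telling whether it is final, and the initial trees.

**A2.** The leading trees in scanning order. For each we write its root label, shape, terminals, and the labels of its secondary slots. The root labels are nondecreasing, so we write their successive differences in unary.

**A3.** The other auxiliary trees, grouped by their number $j\in\{0,\dots,r\}$ of secondary slots. The root label and secondary labels of such a tree form a tuple in $\{1,\dots,k\}^{j+1}$. For each $j$, we write the number $m_j$ of trees and the rank of their multiset of tuples among all multisets of that size. Their shapes and terminals follow, in lexicographic order of the tuples.

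#### 4.1.2 Code B: Large Alphabets

Over a large alphabet it costs too much to write the terminals. We copy them from the sample instead. For this the decoder must find an occurrence of each tree, so we describe just enough of the derivations to lead it there.

A live label $X$ is **heavy** if $b_X\ge n^{\omega/2}$, and **light** otherwise. A live slot is heavy or light according to its label. An auxiliary tree, or an occurrence of one, is heavy or light according to its root label. For this code, let $K$ be the number of light labels plus the number of heavy trees, and let $\kappa=\log\max(K,n/\ell)$.

An auxiliary tree $\alpha$ is **special** if it has a heavy slot. In that case let $B(\alpha)$ be the largest $b_X$ over the labels of its heavy slots. Observation 3.1(a) gives $\sum_\alpha B(\alpha)\le n$. By Kraft's inequality, the special trees have a prefix code with lengths $\lceil\log(n/B(\alpha))\rceil$. We use the canonical such code, breaking ties by scanning order.

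Each repeated occurrence is given one of three roles.

- For each light $X$, choose $a_X-1$ repeated occurrences of $\alpha_X$ and call them **default**. Match them one to one with the secondary slots labeled $X$. Observation 3.1(a) makes this possible.
- A remaining repeated occurrence is **skipped** if it has $r$ children and all of them are heavy and repeated.
- All other repeated occurrences are **named**.

The description has five fields.

**B1.** The fixed derivations, with each occurrence replaced by its shape and a mark: initial, first, default, skipped or named.

**B2.** The number $k$, the bits for the final labels, the numbers $b_X$ in unary, and the shapes of all auxiliary trees in scanning order.

**B3.** One bit per secondary slot telling whether it is heavy, and the labels of the heavy ones.

**B4.** The label $X$ of each light secondary slot. If $\alpha_X$ is special, we write the codeword of $\alpha_X$. Otherwise we write the position of $X$ among the light labels, in $\lceil\kappa\rceil$ bits. A flag tells which method is used.

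**B5.** The tree of each named occurrence, in preorder. We write a flag and use the shortest available method among the following:

1. its position in the list of its root label $X$, in $\lceil\log b_X\rceil$ bits, if the parent is not skipped;
2. its position among the heavy trees, in $\lceil\kappa\rceil$ bits, if it is heavy;
3. its codeword, if it is special.

Neither decoder reads anything from an example except its sequence of leaves. When there are no empty leaves, plain strings can therefore replace the linked skeletons.

### 4.2 The Verify Phase

With an equivalence oracle, the algorithm returns the first candidate $G$ for which EQUIV($G$) is true.

With a subset oracle, it returns the union of all candidates $G$ for which SUBSET($G$) is true. To write this union as one TAG², rename the labels of the candidates apart. Then place an untagged root with a new starting symbol above each initial tree.

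## 5. Identification Proof

We show that the description of $G'$ can be decoded and is short. The length estimates assume that $n$ exceeds a constant depending on $r$. For smaller $n$ the descriptions have bounded length, which is absorbed by $C$.

**Lemma 5.1:** *Both decoders run in time polynomial in $n$, and recover $G'$ from its description up to renaming of labels.*

**Proof:**

In both codes, the primary slots receive the labels $2,\dots,k$ in scanning order. Code A states everything else explicitly. A multiset is recovered from its lexicographic rank in polynomial time by computing binomial coefficients.

In code B, field B1 determines the unlabeled derived trees. Each terminal leaf of each occurrence is thus matched with a leaf of the sample, which supplies its terminal. In particular, the initial trees are recovered.

Fields B2 and B3 give the root labels and the labels of all primary and heavy slots. They therefore determine $\kappa$ and the prefix code. Field B4 then gives the remaining labels.

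It remains to attach terminals to the auxiliary trees. The decoder visits the auxiliary occurrences in preorder and identifies the tree of each one that is not skipped. If the parent is not skipped, its tree is already known, and hence so is the root label $X$ of the current occurrence. This applies to every first and every default occurrence, because the children of a skipped occurrence are heavy and repeated.

A first occurrence is the next unused tree in the list of $X$. A default occurrence is $\alpha_X$. A named occurrence is identified by B5. Every auxiliary tree now takes its terminals from its first occurrence. □

**Lemma 5.2:** *If $\sigma\le\ell$, the description of $G'$ in code A has length at most $n\log\Phi+O(n)$.*

**Proof:**

Put $\kappa=\log\max(k,n/\ell)$ and $R=\kappa-\omega\log(n/\sigma)$. Then $R\ge\theta\ell-\log\ell\ge\log\sigma$.

Shapes, counts, final labels, unary differences and rounding take $O(n)$ bits in total. With $U=k^{j+1}$ and $m_j>0$, the length of the rank in A3 is at most

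$$\log\binom{U+m_j-1}{m_j}\le m_j\log\frac{3(U+n)}{m_j}\le m_j\max\bigl(0,(j+1)\kappa-\ell\bigr)+O(n).$$

Here we used $m_j\log(n/m_j)=O(n)$.

We now compare the remaining cost of each tree with $R$ times its weight. Each terminal costs $\log\sigma\le R$. So it is enough to consider an auxiliary tree with $j$ secondary slots, and to compare the cost of its labels and one terminal with $(j+1)R$.

*Case 1: The tree is not leading.* This cost is $\max\bigl(\log\sigma,\ (j+1)\kappa-\log(n/\sigma)\bigr)$. It is at most $(j+1)R$, because $(j+1)\omega\le1$.

*Case 2: The tree is leading.* Now $j\le r-1$, and the cost is at most $j\kappa+\log\sigma$. This is smaller than $(j+1)R$ by

$$\kappa-(j+1)\omega\log(n/\sigma)-\log\sigma\ \ge\ \omega\ell-2\log\ell\ \ge\ \omega\ell/2.$$

By Observation 3.1(b), the total length is at most $nR-\frac{\omega}{2r}(k-1)\ell+O(n)$. By (1), this is at most

$$n(\theta\ell+\omega\log\sigma-\log\ell)+O(n)=n\log\Phi+O(n).\qquad\square$$

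**Lemma 5.3:** *Over any alphabet, the description of $G'$ in code B has length at most $\theta n(\ell-\log\ell)+O(n)$. If $\sigma>\ell$, this equals $n\log\Phi+O(n)$.*

**Proof:**

By Observation 3.1(a), there are at most $n^{1-\omega/2}$ heavy secondary slots. So B1–B3 take $O(n)$ bits. Flags and rounding in B4 and B5 also take $O(n)$ bits, and we ignore them below.

For a special tree $\alpha$, put $z(\alpha)=\min(\log B(\alpha),\kappa)$. Then $z(\alpha)\ge\omega\ell/2$, and the codeword of $\alpha$ has length at most

$$\ell-z(\alpha)\le\kappa-z(\alpha)+\log\ell.\tag{2}$$

Let $v$ be a heavy repeated occurrence with root label $X$. Put $\zeta(v)=\kappa$ if its parent is skipped, and $\zeta(v)=\min(\log b_X,\kappa)$ otherwise. Method 1 or 2 of B5 can name its tree in $\zeta(v)$ bits. If the parent is an unskipped occurrence of an auxiliary tree $\alpha$, then $\alpha$ is special and $\zeta(v)\le z(\alpha)$.

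Give every occurrence a credit of $\theta\kappa=r\omega\kappa$ bits. In addition, every heavy repeated occurrence $v$ receives $\omega\zeta(v)$ from its parent. We show that the credits pay for these transfers and for all of B4 and B5. Say that an occurrence **saves** if it is left with at least $\omega^2\ell/4$.

*Case 1: An initial or first occurrence.* Set aside a share $\omega\kappa$ for each slot. The share of a heavy slot pays the transfer to its child, if one is due. The share of a light secondary slot goes toward that slot's entry in B4. If the occurrence has a light primary slot or a heavy first child, a whole share is unspent, and it saves.

*Case 2: A skipped occurrence.* It pays $r$ transfers of $\omega\kappa$ and nothing else.

*Case 3: A default occurrence of $\alpha_X$.* It pays its transfers and the B4 entry of its matched slot, less the share $\omega\kappa$ from Case 1. If $\alpha_X$ is not special, there are no transfers, and it pays $\kappa-\omega\kappa=\theta\kappa$. If $\alpha_X$ is special, put $z=z(\alpha_X)$. By (2), it pays at most

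$$(\kappa-z+\log\ell)-\omega\kappa+r\omega z=\theta\kappa-\omega z+\log\ell,$$

so it saves.

The remaining occurrences are named. Each pays for its own entry in B5. It makes at most $r-1$ transfers, since otherwise it would have been skipped.

*Case 4: A light named occurrence.* Its parent is not skipped, so method 1 is available. It pays at most $\omega\ell/2+(r-1)\omega\kappa$. This leaves at least $\omega(\kappa-\ell/2)$, so it saves.

*Case 5: A heavy named occurrence $v$ of a tree that is not special.* It makes no transfers, and it pays at most $\zeta(v)\le\theta\kappa+\omega\zeta(v)$.

*Case 6: A heavy named occurrence $v$ of a special tree $\alpha$.* Put $z=z(\alpha)$. Since $\omega+\theta=1$, its entry costs at most

$$\min\bigl(\zeta(v),\ \kappa-z+\log\ell\bigr)\le\omega\zeta(v)+\theta(\kappa-z)+\log\ell.$$

Its transfers add at most $(r-1)\omega z$. The sum is at most $\theta\kappa+\omega\zeta(v)-\omega z+\log\ell$, so it saves.

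Thus all costs are paid. The parent of a heavy first occurrence cannot fall under Case 2 or 5, so it saves. The first occurrence of a tree with a light primary slot also saves. Together there are at least $K-1$ heavy first occurrences and light primary slots. One occurrence accounts for at most $r$ of them, one per slot. Hence at least $(K-1)/r$ occurrences save, and the total length is at most

$$\theta n\kappa-\frac{\omega^2}{4r}(K-1)\ell+O(n).$$

Inequality (1) completes the proof. □

**Lemma 5.4:** *With either oracle, the algorithm returns a grammar for $L(G')$.*

**Proof:**

By Lemmas 5.1–5.3, some candidate generates $L(G')$. So some equivalence query succeeds. With subset queries, every grammar in the union generates a subset of $L(G')$, and one of them generates all of it. □

## 6. Time Complexity

### 6.1 The Cost of the Algorithm

The decode phase examines $2^{O(n)}\Phi^n$ strings, each in polynomial time. The verify phase asks at most one query per candidate, and every candidate has $O(n)$ nodes. When the class being learned is LSA-TAG², only grammars of that class are kept. Together with Lemma 5.4, this proves part (a) of the Main Theorem.

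**Note:** The bound uses the requirement of [1] that every adjoining operation be represented. Suppose instead that we only know that every elementary tree occurs, and that $r=1$. Then field B1, a partition of the slot occurrences by label, and the final labels still describe $G'$. This gives $2^{O(n)}$ times the $n$-th Bell number of candidates, which is the classical partition bound. The lower bound below holds under either requirement.

### 6.2 A Matching Lower Bound

We construct many grammars that share one structurally complete sample, and whose languages overlap only in a common part. An adversary argument of Angluin [4] then applies. The common part consists of all strings that fail a format test. Making malformed queries uninformative is a familiar device (see [5]), as is counting modulo small primes with a union of automata [16]. The work here lies in fitting enough grammars to a sample of size $n$.

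#### 6.2.1 The Grammars

For $1\le h\le r$, we write $X\to x\,Y_1\cdots Y_h$ for the following auxiliary tree. Its root $X$ has two children: on the left the terminal $x$, and on the right the top of a chain of slots $Y_1,\dots,Y_h$. The foot is the only child of $Y_h$. For $h=1$ and $Y_1\ne X$, this is an LSA-TAG² tree of type d in [1].

The only initial tree has the single leaf $\mathtt u$. So the language is obtained by reading the trees as context-free rules, allowing final labels to be erased, and appending $\mathtt u$.

Put

$$\nu=\max\bigl(1,\min(\sigma-3,\lfloor\ell\rfloor)\bigr),\qquad f=\lceil\ell/\nu\rceil,\qquad d=\nu f.$$

Let $q$ be the largest multiple of $f$ with $(r+1)dq+30q\le n$. Then

$$\ell\le d\le2\ell,\qquad f=O(\ell/s),\qquad q=\Theta(n/\ell),\qquad dq=\omega n-O(n/\ell).\tag{3}$$

We use the letters $\mathtt a,\mathtt c,\mathtt u,\mathtt g_0,\dots,\mathtt g_{\nu-1}$, and write $\mathtt g$ for $\mathtt g_0$. If $\sigma<4$, then $\nu=1$. In that case we finish by replacing the leaves $\mathtt g,\mathtt a,\mathtt c,\mathtt u$ with the linked leaf sequences $0,100,101,110$. This substitution is injective on strings, so it matters only for the size of the sample.

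A **table** $\pi$ assigns values $\pi_1(i,j),\dots,\pi_r(i,j)\in\{0,\dots,q-1\}$ to all pairs with $0\le i<q$ and $0\le j<d$. It must satisfy one condition: for each $j$, the map $i\mapsto\pi_r(i,j)$ takes every value congruent to $j$ modulo $f$ exactly $f$ times. The number of tables is

$$q^{(r-1)dq}\left(\frac{q!}{(f!)^{q/f}}\right)^{d}\ \ge\ \left(\frac{q^r}{3f}\right)^{dq}\ \ge\ 2^{-O(n)}\Phi^n.\tag{4}$$

The last step follows from (3), since $\log(q^r/3f)\ge r\ell-(r+1)\log\ell+\log s-O(1)$.

The grammar $G_\pi$ contains the rules of Table 2. Among their labels, $P_0$ and all the $Z_i$ are final.

| Name | Rules |
|---|---|
| start | $S\to\mathtt c\,P_0$ |
| advance | $P_i\to\mathtt a\,P_{i+1}$ for $i<q-1$, and $P_{q-1}\to\mathtt u\,P_0$ |
| enter | $P_i\to\mathtt c\,Y_i$ |
| pass | $Y_i\to\mathtt g\,Z_i$ |
| exit | $Z_i\to\mathtt c\,P_i$ |
| jump $(i,j)$ | $Z_i\to\mathtt g_{\lfloor j/f\rfloor}\,Y_{\pi_1(i,j)}\cdots Y_{\pi_r(i,j)}$ |

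**Table 2** Rules Encoding a Table

Next we define the format test. A **block** is a string

$$\mathtt a^{x}\,\mathtt c\,\mathtt g\,\gamma\ (\mathtt{gc}\,\mathtt a^{y_1}\mathtt u)\cdots(\mathtt{gc}\,\mathtt a^{y_r}\mathtt u),\qquad\gamma\in\{\mathtt g_0,\dots,\mathtt g_{\nu-1}\}.$$

A string splits into blocks in at most one way. For a prime $p$, let $V_p$ consist of the sequences of blocks, numbered from 0, that satisfy two conditions:

- the number of blocks is congruent to $qd$ modulo $pd$;
- block number $id+j$, where $0\le j<d$, has $x\equiv i\pmod p$, $\gamma=\mathtt g_{\lfloor j/f\rfloor}$ and $y_r\equiv-1-j\pmod f$.

Let $V$ be the intersection of the $V_p$ over the first $\lceil\ell\rceil$ primes. These primes are $O(\ell^2)$, and their product is at least $n>q$.

For each of these primes, take a complete deterministic automaton for the complement of $V_p$, with all states reachable. It needs only $\ell^{O(1)}$ states. It stores the block number modulo $pd$, its place in the block pattern, the length of the current run of $\mathtt a$'s modulo $pd$, and whether a violation has occurred. We also let it store the parity of the input length, so that no transition is a loop.

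Add to $G_\pi$ the rule $X\to x\,X'$ for each transition from $X$ to $X'$ on $x$, and the rule $S\to\mathtt c\,X$ for each initial state $X$. Make the accepting states final. These **masking rules** do not depend on $\pi$.

Let $H_\pi$ be the set of strings derived from $P_0$. Then

$$L(G_\pi)=L_0\cup W_\pi,\qquad\text{where } L_0=\mathtt c\,\overline V\,\mathtt u\ \text{ and }\ W_\pi=\mathtt c\,(H_\pi\cap V)\,\mathtt u.$$

For $r=1$, every $G_\pi$ is an LSA-TAG², and its language is regular.

**Lemma 6.1:** *The sets $W_\pi$ are nonempty, pairwise disjoint, and disjoint from $L_0$.*

**Proof:**

Disjointness from $L_0$ is immediate.

Let $w_\pi(i,j)$ be the block with $x=i$, $\gamma=\mathtt g_{\lfloor j/f\rfloor}$ and $y_h=q-1-\pi_h(i,j)$ for all $h$. From $P_0$ we can derive $w_\pi(i,j)P_0$ as follows. Advance to $P_i$, enter, pass, and apply jump $(i,j)$. From each resulting $Y$, pass, exit, and advance until $\mathtt u$ is emitted. Erase every resulting $P_0$ except the last.

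Let $w_\pi$ be the concatenation of these blocks in the order of $id+j$. Then $w_\pi\in H_\pi$. Since $f$ divides $q$, we also have $w_\pi\in V$. So $W_\pi$ is nonempty.

Now take any $w\in H_\pi\cap V$ and a leftmost derivation of it from $P_0$. View the pending labels as a stack. Every label below the top is some $Y_i$, which cannot be erased and can only emit $\mathtt g$. So before the end of $w$, the top label can be erased only if another label lies below it and the next letter is $\mathtt g$.

Suppose that the stack is just $P_0$ when a block begins. The prefix $\mathtt a^x\mathtt{cg}\gamma$ forces $x<q$ and ends with some jump $(x,j')$. In the $h$-th bracketed part, $\mathtt{gc}$ leads to $P_{\pi_h(x,j')}$. Then $\mathtt a^{y_h}\mathtt u$ forces $y_h=q-1-\pi_h(x,j')$ and leaves $P_0$ on top. If $h<r$, this $P_0$ must be erased, since it cannot emit the next letter $\mathtt g$. Thus the block is $w_\pi(x,j')$, and the stack is again just $P_0$. By induction, every block of $w$ has this form.

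The product of the primes exceeds $q$, so the first condition on $V$ forces $w$ to have at least $qd$ blocks. For the same reason, block $id+j$ with $i<q$ has $x=i$. The conditions on $\gamma$ and $y_r$ give $\lfloor j'/f\rfloor=\lfloor j/f\rfloor$ and $j'\equiv j\pmod f$, so $j'=j$. Hence the first $qd$ blocks of $w$ form $w_\pi$, and $w$ determines $\pi$. □

#### 6.2.2 The Sample

**Lemma 6.2:** *Some sample of size at most $n$ is structurally complete for at least $2^{-O(n)}\Phi^n$ of the grammars $G_\pi$.*

**Proof:**

Fix $\pi$. Form a directed multigraph on $\{0,\dots,q-1\}$ with an arc from $i$ to $\pi_r(i,j)$ for each pair $(i,j)$. Every vertex has out-degree $d$ and in-degree $\nu f=d$. In each connected component, choose an Euler circuit starting at the least vertex.

To *traverse* the arc $(i,j)$ from $Z_i$, apply jump $(i,j)$, apply pass to all $r$ resulting labels, and erase every resulting $Z$ except the last. This emits $r+1$ letters and leaves $Z_{\pi_r(i,j)}$.

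The sample contains three kinds of example.

*The main example.* Apply start and advance $2q$ times. Then, for $i=0,\dots,q-1$, do the following:

- enter, pass, traverse the circuit starting at $i$ if there is one, and exit;
- enter, pass and exit again;
- advance.

Finally erase $P_0$. This example has $(r+1)dq+9q+2$ leaves.

*A short example.* Apply start, enter, pass and exit, and erase $P_0$.

*The masking examples.* Take one example for each pair of masking rules that can be applied consecutively. Reach the pair from $S$ by a shortest path, apply it, and continue in the automaton with at least two letters $\mathtt u$. No string of $V_p$ contains $\mathtt{uu}$, so the label reached is final. Choose the numbers of $\mathtt u$'s so that all examples in the sample have different lengths. The masking examples can be chosen independently of $\pi$, with total size $\ell^{O(1)}$.

Outside the traversals there are at most $10q$ leaves for large $n$, or $30q$ after the binary substitution. That substitution does not lengthen the traversals. So the sample has size at most $n$.

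We check structural completeness. Every rule is used. Each of $S$ and $Z_i$ labels only one slot, so all adjoining operations at these labels appear. Each $Y_i$ has only one rule and is not final, so all operations at $Y_i$ appear. At $P_i$, the main example shows the incoming advance rule and the exit rule each followed by both advance and enter. The start rule is followed by advance in the main example, and by enter in the short one. The masking examples cover the remaining operations.

It remains to find a sample shared by many tables. The sample depends only on the **trace** of the chosen circuits. The trace consists of the number of arcs traversed in each of the $q$ rounds, together with the sequence of the $dq$ jump letters. There are at most $2^{dq+q}\nu^{dq}$ traces.

By the BEST theorem [18], a connected directed multigraph with $h$ vertices, all of in-degree and out-degree $d$, has at least $((d-1)!)^h$ Euler circuits. So each table admits at least $((d-1)!)^q$ choices of circuits. At most $f^{dq}$ of these have any given trace, since a vertex and a jump letter leave only $f$ possible arcs. By averaging, some trace is available to a fraction of the tables that is at least

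$$\frac{((d-1)!)^q}{f^{dq}\,2^{dq+q}\,\nu^{dq}}=2^{-dq-q}\left(\frac{(d-1)!}{d^d}\right)^q=2^{-O(n)}.$$

The lemma now follows from (4). □

#### 6.2.3 The Adversary

We prove part (b) of the Main Theorem. Give the learner the sample of Lemma 6.2, and let the target be one of the $N\ge2^{-O(n)}\Phi^n$ grammars that share it. Suppose that the learner asks at most $Q$ queries, and fix its random choices.

Answer every equivalence query with false. Answer a subset query about a language $H$ with true exactly when $H\subseteq L_0$. By Lemma 6.1, each answer is wrong for at most one target. Indeed, the target languages are distinct, they all contain $L_0$, and any chosen string of $H\setminus L_0$ belongs to at most one of them.

All but at most $Q$ targets therefore produce this same run, and its output is correct for at most one of them. So the learner succeeds on at most $Q+1$ targets. Averaging over its random choices, success probability $1/2$ on every target requires $Q\ge N/2-1$. This completes the proof of the Main Theorem. □

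**Note:** Membership queries are subset queries about single strings, so the bound covers them. It also holds if a failed subset query returns the first counterexample in length-lexicographic order, since the adversary can return the first string of $H\setminus L_0$. For $r=1$, the skeletons in our family are determined by their yields. Hence the bound for LSA-TAG² also holds for queries about sets of skeletons.

## 7. Conclusion

We have determined, to within a factor $2^{O(n)}$, the cost of identifying linked TAGs from a structurally complete sample and yes/no subset and equivalence queries. For LSA-TAG² it is $(n!)^{1/2+o(1)}$, which is roughly the square root of the bound in [1]. With two adjoining nodes per tree, as TYPE5 trees require, it is $(n!)^{2/3+o(1)}$. Either type of query suffices. The algorithm is an exhaustive search, and its advantage is asymptotic. The lower bound shows that a polynomial-time method for the whole class must use more informative examples or a stronger oracle.

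Two problems remain open.

- With subset queries alone, our output can be as large as the running time. Can a grammar of polynomial size be found within the same time bound?
- How does the exponent change if the sample must show every chain of $h$ consecutive adjoining operations, for $h>1$?
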